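# Effect of increasing the gaps between higher energy levels on the relaxation and mixing times of the Metropolis algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nakade and Biswas (2012) showed that increasing the gap between the two lowest energies of a landscape cannot reduce the relaxation time of the Metropolis algorithm. We determine how much can be gained by increasing other gaps of the energy spectrum, for the lazy chain and with the order of the states preserved. If widening $m$ gaps changes the relaxation time from $\tau$ to $\tau'$, then $\tau\le\tau'(2+\tau'/2)^m$, whatever the number of states, the temperature and the amounts of widening. The exponent and the leading constant are optimal. On graphs of maximum degree at most $d$, where $d\ge3$, the largest speed-up of relaxation obtainable from the single gap above the $k\ge2$ lowest states is of order $dk^2$; we determine it up to a factor $1+O(1/d)$. The total variation mixing time behaves differently: when the degree is unrestricted, one gap can reduce it exponentially, and no number of gaps can do more than that. As an application, $\Theta(N/\log N)$ widened gaps are necessary and sufficient for polynomial folding time in the golf-course landscape on the $N$-cube.

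*Keywords:* Metropolis algorithm; relaxation time; Markov chain mixing time; energy gap; protein folding

## 1. Introduction

Levinthal's paradox asks how a protein finds its native state quickly among exponentially many conformations. Šali, Shakhnovich and Karplus [12] ran the Metropolis algorithm on lattice proteins, and proposed that fast folding is characterized by a large gap between the lowest energy and the next one. Clote [2] gave an upper bound on the mixing time that improves with this gap. Nakade and Biswas [11] then proved that lowering the minimum energy, with all other energies fixed, can never reduce the relaxation time. They asked what happens when the minimum is made more pronounced in other ways.

Some gaps certainly do help. Zwanzig, Szabo and Bagchi [14] removed the paradox in a simple model by charging an energy penalty for each of $N$ possible local errors, which opens $N$ gaps at once. This suggests the following question. *If the first gap is useless, what is each of the other gaps worth, and how many are needed to make a slow chain fast?*

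The standard answer comes from the perturbation argument of Holley and Stroock [5], applied to Metropolis chains by Madras and Piccioni [9]; see Kim and Rao [7, Theorem 1] for a recent statement. It says that widening gaps by a total of $\Delta$ at temperature $T$ reduces the relaxation time by a factor of at most $e^{\Delta/T}$. This becomes vacuous for large $\Delta$. The results of [7] for unbounded perturbations concern the opposite question of when a fast chain remains fast. Caracciolo, Pelissetto and Sokal [1] bound the relaxation time of a Metropolis chain from below by the variance of the energy, but this variance tends to zero when the added gaps tend to infinity.

We prove bounds that do not depend on the amount of widening.

* Widening $m$ gaps can at best take the $(m+1)$th root of the relaxation time, up to a constant factor. This follows from a sharp comparison of every eigenvalue with a birth-and-death chain on $m+1$ states (Theorem 1 and Proposition 1).
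* On graphs of degree at most $d$, the gap above the $k$ lowest states can reduce the relaxation time by a factor asymptotic to $4dk^2/\pi^2$ for large $d$ and $k$, and by no more (Theorem 2). The result of [11] is that this factor is $1$ for $k=1$.
* For the total variation mixing time on graphs of unrestricted degree, the largest gain is exponential, and a single gap achieves such a gain (Theorem 3).

In the limit of one infinite gap, our quadratic bound resembles those given by decomposition theorems [6,10] and Lyapunov criteria [13]. Those results take as input the relaxation times of restricted chains. Here the input is the relaxation time of the whole modified chain, at arbitrary finite gaps.

The proof in [11] uses the linearity of the characteristic polynomial in one parameter, which is lost when several states are lowered. We instead transport test functions from one chain to the other. Multiplying a test function by a weight that depends on the layer is a familiar localization device; the point here is that the optimal weights can be found exactly.

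## 2. Preliminaries

Let $G$ be a finite connected graph of maximum degree at most $d$, and put $q=1/(2d)$. Each vertex $x$ has a value $V_x=e^{-E_x/T}$, where $E_x$ is its energy. The Metropolis chain $P$ moves from $x$ to each neighbour $y$ with probability $q\min\{1,V_y/V_x\}$, and otherwise stays at $x$. It is lazy and reversible, with stationary distribution $\pi$ proportional to $V$. For regular $G$ this is the chain of [11].

List the vertices in order of non-increasing value, breaking ties arbitrarily. To **widen $m$ gaps**, cut the list into consecutive nonempty *layers* $L_0,\dots,L_m$, choose factors $s_1,\dots,s_m>1$, and put

$$V'_x=w_jV_x\quad(x\in L_j),\qquad w_j=s_{j+1}\cdots s_m,\qquad w_m=1.$$

The energy gap between $L_{j-1}$ and $L_j$ grows by $T\log s_j$, and all other gaps in the list are unchanged. Primes will always refer to the chain with values $V'$. Our examples use ties for convenience; an arbitrarily small perturbation removes them.

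The conductance of an edge is $c_{xy}=V_xP(x,y)=q\min\{V_x,V_y\}$. Since widening preserves the order of the values,

$$c'_{xy}=w_jc_{xy}\qquad(x\in L_i,\ y\in L_j,\ i\le j).\tag{1}$$

Define

$$\|f\|^2=\sum_xV_xf_x^2,\qquad \mathcal E(f)=\sum_{\{x,y\}}c_{xy}(f_x-f_y)^2,$$

where the second sum is over edges. Let $Z$ be a possibly empty set of absorbing states, and let $\lambda_1\le\lambda_2\le\cdots$ be the eigenvalues of $I-P$ with the rows and columns in $Z$ deleted. The min–max principle gives

$$\lambda_r=\min_{\dim W=r}\ \max_{0\ne f\in W}\frac{\mathcal E(f)}{\|f\|^2},\tag{2}$$

where $W$ ranges over spaces of functions vanishing on $Z$. Unless stated otherwise, $Z$ is empty and $\tau=1/\lambda_2$ is the relaxation time. If $m=1$ and $L_0$ is a single vertex, then $\mathcal E'=\mathcal E$ and $\|f\|'\ge\|f\|$, so (2) gives the theorem of [11].

Let $t_{\rm MIX}$ be the total variation mixing time at distance $1/4$. Then [8, Chapter 12]

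$$(\tau-1)\log2\le t_{\rm MIX}\le\lceil\tau\log(4/\pi_{\min})\rceil.\tag{3}$$

When $Z$ consists of the first vertex in the list, write $\tau_Z=1/\lambda_1$. Define the *folding time* $F$ as the largest expected time to hit $Z$. Then

$$\tau_Z\le F\le\tau_Z\bigl(2+\log(1/\pi_{\min})\bigr).\tag{4}$$

The first inequality holds because $F$ is the largest row sum of the inverse of the reduced matrix $I-P$. The second follows by summing the bound $\min\{1,\pi_{\min}^{-1/2}(1-\lambda_1)^t\}$ on the probability of avoiding $Z$ for $t$ steps.

**Notations.**

$\rho$: the maximum over $x$ of the probability that $P$ moves from $x$ to a later layer in one step. We have $0<\rho\le1/2$.

$\Lambda_m(g,\rho)$: for $g>0$, the smallest eigenvalue of the operator on $\mathbb R^{\{0,\dots,m\}}$ given by

$$(Ah)_j=g(h_j-h_{j-1})+\rho(h_j-h_{j+1}),\qquad h_{-1}=0,\quad h_{m+1}=h_m.$$

Thus $-A$ generates a birth-and-death chain with upward rate $\rho$ and downward rate $g$, killed when it steps down from $0$. By the Perron–Frobenius theorem, $\Lambda_m$ is positive and has a positive eigenvector. It is continuous in $g$.

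## 3. Results

We start with the transport of test functions. Suppose that

$$1=a_0>a_1\ge\cdots\ge a_m>0,\qquad a_j\ge a_{j-1}/s_j\quad(1\le j\le m).\tag{5}$$

Call $j$ *slack* if $a_j>a_{j-1}/s_j$. Let $b_i$ be the maximum of $a_l/(1-a_l)$ over slack $l>i$, with $b_i=0$ if there is no such $l$.

**Lemma 1.** *Suppose that (5) holds and that $ga_i\ge\lambda+\rho b_i$ for $0\le i\le m$. Then, for every $Z$ and $r$, the inequality $\lambda_r\le\lambda$ implies $\lambda'_r\le g$.*

**Proof.** Given $f$, put $u_x=\sqrt{a_j/w_j}\,f_x$ for $x\in L_j$. This map is linear and injective, and it preserves vanishing on $Z$. We have

$$\|u\|'^2=\sum_ia_i\sum_{x\in L_i}V_xf_x^2.$$

Consider an edge with $x\in L_i$, $y\in L_j$ and $i\le j$. By (1), its contribution to $\mathcal E'(u)$ is $c_{xy}(\eta f_x-\theta f_y)^2$, where

$$\theta=\sqrt{a_j},\qquad\eta=\sqrt{a_i/(s_{i+1}\cdots s_j)}\le\theta.$$

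*Case 1: no index $l$ with $i<l\le j$ is slack.* Then $\eta=\theta\le1$, and the contribution is at most $c_{xy}(f_x-f_y)^2$. This case includes all edges within a layer.

*Case 2: some such $l$ is slack.* Then $\theta^2\le a_l<1$. The Cauchy–Schwarz inequality with weights $\theta^2$ and $1-\theta^2$ gives

$$
\begin{aligned}
(\eta f_x-\theta f_y)^2&=\bigl(\theta(f_x-f_y)-(\theta-\eta)f_x\bigr)^2\\
&\le(f_x-f_y)^2+\frac{(\theta-\eta)^2}{1-\theta^2}f_x^2\\
&\le(f_x-f_y)^2+b_if_x^2.
\end{aligned}
$$

The edges from $x$ to later layers have total conductance at most $\rho V_x$. Summing over edges, we obtain

$$\mathcal E'(u)\le\mathcal E(f)+\rho\sum_ib_i\sum_{x\in L_i}V_xf_x^2.$$

Hence $\mathcal E(f)\le\lambda\|f\|^2$ implies $\mathcal E'(u)\le g\|u\|'^2$. The lemma follows from (2). □

**Lemma 2.** *For $g>0$,*

$$\frac1g\Bigl(\frac\rho g\Bigr)^m\le\frac1{\Lambda_m(g,\rho)}\le\frac1g\Bigl(2+\frac\rho g\Bigr)^m.$$

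**Proof.** Put $\xi=\rho/g$. The operator $A$ is self-adjoint for the weights $\xi^j$. The constant vector has Rayleigh quotient $g/\sum_{j=0}^m\xi^j$, which gives the first inequality.

The solution of $Av=\mathbf 1$ satisfies $v_j-v_{j-1}=g^{-1}\sum_{i=0}^{m-j}\xi^i$. Since $A^{-1}$ has nonnegative entries and $m+1-i\le2^{m-i}$,

$$\frac1{\Lambda_m}\le\max_jv_j=\frac1g\sum_{i=0}^m(m+1-i)\xi^i\le\frac1g(2+\xi)^m.\qquad\square$$

Our main result comes from two choices of the weights $a_j$.

**Theorem 1.** *Let $m$ gaps be widened. For every $Z$ and every $r$ with $\lambda'_r>0$,*

$$\lambda_r\ge\Lambda_m(\lambda'_r,\rho).\tag{6}$$

*For $m=1$ this gives $\lambda'_r\le\lambda_r+\sqrt{\rho\lambda_r}$. For every $m$,*

$$\tau\le\tau'(2+\rho\tau')^m,\tag{7}$$

$$\tau\le2\tau'\prod_{j=1}^m\min\{s_j,\ 1+2\rho\tau'\}.\tag{8}$$

*The same two inequalities hold for $\tau_Z$ and $\tau'_Z$. In particular, $\tau\le\max\{4,\tau'\}^{m+1}$, and likewise for $\tau_Z$.*

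**Proof.** Fix $0<g<\lambda'_r$, and let $h$ be a positive eigenvector of $A$ for $\Lambda=\Lambda_m(g,\rho)$. Put $\alpha_j=1-h_{j-1}/h_j$. Then $\alpha_0=1$, $\alpha_{m+1}=0$, and $\alpha_j<1$ for $j\ge1$. Dividing the eigenvalue equation by $h_j$ gives

$$g\alpha_j=\Lambda+\rho\,\frac{\alpha_{j+1}}{1-\alpha_{j+1}}\qquad(0\le j\le m).\tag{9}$$

The right side increases with $\alpha_{j+1}$, and $\alpha_m=\Lambda/g>\alpha_{m+1}$. By backward induction, $\alpha_0>\alpha_1>\cdots>\alpha_m>0$.

Define $a_0=1$ and $a_j=\max\{\alpha_j,\ a_{j-1}/s_j\}$. This sequence satisfies (5), and $a_j\ge\alpha_j$. If $l>i$ is slack, then $a_l=\alpha_l\le\alpha_{i+1}$. Therefore (9) gives

$$\Lambda+\rho b_i\le g\alpha_i\le ga_i.$$

Since $\lambda'_r>g$, Lemma 1 forces $\lambda_r>\Lambda_m(g,\rho)$. Letting $g$ increase to $\lambda'_r$ proves (6), and Lemma 2 then gives (7). For $m=1$, equations (9) say that $g=\Lambda+\sqrt{\rho\Lambda}$, which gives the stated special case.

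To prove (8), again fix $0<g<\lambda'_r$. Put $\sigma=g/(g+2\rho)$, $a_0=1$ and $a_j=a_{j-1}\max\{1/s_j,\sigma\}$. If $l>i$ is slack, then $a_l=\sigma a_{l-1}\le\sigma a_i\le\sigma$. Hence

$$\rho b_i\le\frac{\rho\sigma a_i}{1-\sigma}=\frac{ga_i}2.$$

Lemma 1 applies with $\lambda=ga_m/2$, so $\lambda_r>ga_m/2$. As $1/a_m=\prod_j\min\{s_j,1+2\rho/g\}$, letting $g$ increase to $\lambda'_r$ proves (8). The last assertion follows from (7) and $\rho\le1/2$. □

Inequality (8) says that each gap is worth at most its Boltzmann factor, and that its worth saturates at about the final relaxation time. We next show that (6) is attained in a limit.

**Proposition 1.** *Let $d\ge2$, $m\ge1$ and $0<\rho\le(d-1)/(2d)$. There is a landscape on a tree of maximum degree $d$, with $m+1$ layers and this value of $\rho$, such that $\lambda_2=\Lambda_m(q,\rho)$, while $\lambda'_2\to q$ as all the $s_j$ tend to infinity.*

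**Proof.** Take the ball of radius $m+1$ in the $d$-regular tree. Let $L_0$ consist of the centre and its neighbours. For $j\ge1$, let $L_j$ be the sphere of radius $j+1$. Give the vertices of $L_j$ the value $\beta^j$, where $\beta=\rho/((d-1)q)\le1$. A vertex other than the centre then moves inward with probability $q$ and, unless it is a leaf, outward with probability $\rho$.

Let $h$ be an eigenvector of $A$ for $\Lambda_m(q,\rho)$. Define $f$ at distance $j+1$ from the centre to be $h_j$ on one branch and $-h_j$ on a second branch, and let $f$ be zero everywhere else. This is an eigenfunction of $I-P$, so $\lambda_2\le\Lambda_m(q,\rho)$.

As the $s_j$ tend to infinity, $I-P'$ converges to a block triangular matrix. Its first diagonal block is $q$ times the Laplacian of a star, with eigenvalues $0,q,\dots,q,(d+1)q$. Its other diagonal blocks equal $qI$. Thus $\lambda'_2\to q$, and (6) gives $\lambda_2\ge\Lambda_m(q,\rho)$. □

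Take $\rho=(d-1)/(2d)$ in this example. Then $\tau'\to2d$ and, by Lemma 2, $\tau\ge2d(d-1)^m$. So the bound $\tau'(2+\tau'/2)^m$ is asymptotically attained for each fixed $m$ as $d\to\infty$.

We now turn to a single gap, and ask how its worth depends on its position in the spectrum. Put

$$\mu_k=4\sin^2\frac{\pi}{4k-2}.$$

For $k\ge2$, this is the smallest eigenvalue of the Laplacian of the path $0,1,\dots,k-1$ with the value at $0$ fixed to be zero. The corresponding eigenvector is $i\mapsto\sin(\pi i/(2k-1))$.

**Lemma 3.** *If a function $h$ on a connected graph with at most $k$ vertices vanishes at some vertex, then $\sum_{\{x,y\}}(h_x-h_y)^2\ge\mu_k\sum_xh_x^2$.*

**Proof.** Replacing $h$ by $|h|$ does not increase the left side. Sort the values as $0=h_0\le h_1\le\cdots$. By connectedness, each interval $[h_{i-1},h_i]$ is spanned by the values at the ends of some edge. The square of a sum of nonnegative numbers is at least the sum of their squares, so the left side is at least $\sum_i(h_i-h_{i-1})^2$. Now use the bound for the path and the fact that $\mu_k$ decreases with $k$. □

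**Theorem 2.** *Let $d\ge3$ and $k\ge2$, and put $D=(d-1)/\mu_k$. Let $R(d,k)$ be the supremum of $\tau/\tau'$ over all landscapes on connected graphs of maximum degree at most $d$, and all widenings of a single gap with $|L_0|=k$. Then*

$$\Bigl(\frac{d-2}{d-1}\Bigr)^2D\le R(d,k)\le D+k+1.$$

*The upper bound on $\tau/\tau'$ holds whenever each component of the subgraph induced by $L_0$ has at most $k$ vertices.*

Since $D$ is of order $dk^2$, we have $R(d,k)=(1+O(1/d))D$ uniformly in $k$.

**Proof.** *Upper bound.* Write $s=s_1$. By (2), it suffices to find a linear map $f\mapsto u$ with

$$\|u\|'\ge\|f\|,\qquad\mathcal E'(u)\le(D+k+1)\mathcal E(f).$$

If $s\le k$, take $u=f$. Otherwise put $\kappa=\sqrt{s/k}>1$. In each component $C$ of $L_0$, choose a vertex $z$ of largest value, and set

$$h_x=f_x-f_z,\qquad u_x=f_z+h_x/\kappa\qquad(x\in C).$$

On $L_1$ put $u=f$.

First we compare the norms. Let $\phi(t)=\sum_{x\in C}V_x(tf_z+h_x)^2$. The component $C$ contributes $\phi(1)$ to $\|f\|^2$ and $k\phi(\kappa)$ to $\|u\|'^2$. Put $V(C)=\sum_{x\in C}V_x$. Since $h_z=0$, the Cauchy–Schwarz inequality gives $(\sum_CV_xh_x)^2\le(V(C)-V_z)\phi(0)$. Consequently

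$$\phi(\kappa)\ge\phi(0)-\frac{(\sum_CV_xh_x)^2}{V(C)}\ge\frac{V_z}{V(C)}\phi(0)\ge\frac{\phi(0)}k.$$

By convexity, $\phi(1)\le\max\{\phi(0),\phi(\kappa)\}\le k\phi(\kappa)$. Hence $\|u\|'\ge\|f\|$.

Next, split $\mathcal E=\mathcal E_0+\mathcal E_1+\mathcal E_\partial$ according to whether an edge lies within $L_0$, within $L_1$, or between them. We have $\mathcal E'_0(u)=k\mathcal E_0(f)$ and $\mathcal E'_1(u)=\mathcal E_1(f)$.

Let $v$ be the largest value in $L_1$. Edges between the layers keep their conductance, which is at most $qv$. Edges within $L_0$ have original conductance at least $qv$. A vertex $x\in L_0$ with $h_x\ne0$ has a neighbour in $L_0$, and therefore at most $d-1$ neighbours in $L_1$. Lemma 3, applied to each component, gives

$$\sum_{x\in L_0,\ y\in L_1}c_{xy}h_x^2\le(d-1)qv\sum_{x\in L_0}h_x^2\le D\,\mathcal E_0(f).$$

On an edge between the layers, $u_x-u_y=f_x-f_y-(1-1/\kappa)h_x$. Thus

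$$\mathcal E'_\partial(u)\le\Bigl(\sqrt{\mathcal E_\partial(f)}+\sqrt{D\,\mathcal E_0(f)}\Bigr)^2\le(1+D)\bigl(\mathcal E_\partial(f)+\mathcal E_0(f)\bigr).$$

Adding the three parts proves the upper bound.

*Lower bound.* Let $L_0$ be a path $z_0,\dots,z_{k-1}$. Join each $z_i$ with $i\ge1$ to the roots of $d-2$ complete $(d-1)$-ary trees, each with $M\ge1/\mu_k$ vertices. These trees form $L_1$. All values are $1$, except that $V_{z_0}$ is large.

Let $f$ equal $\sin(\pi i/(2k-1))$ at $z_i$ and on the trees attached to $z_i$. As $V_{z_0}\to\infty$, we have $\min_c\|f-c\|^2\to\|f\|^2$. Using $f$ as a test function gives

$$\lambda_2\le(1+o(1))\frac{q\mu_k}{(d-2)M}.$$

As $s\to\infty$, the spectrum of $I-P'$ converges to the union of the spectrum for the chain restricted to the path and the spectra for the walks on the trees, killed on exit. The second eigenvalue for the path is at least $q\mu_k$, as is seen by considering functions that vanish at $z_0$.

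In a tree, the expected time to move from a vertex to its parent is the size of its subtree divided by $q$. Subtree sizes fall by a factor of at least $d-1$ at each level. The expected exit time is therefore at most $M(d-1)/(q(d-2))$ from every vertex, and the reciprocal of this bounds the killed eigenvalues from below. Since $M\ge1/\mu_k$,

$$\lim_{s\to\infty}\lambda'_2\ge\frac{q(d-2)}{(d-1)M}.$$

Dividing the two estimates gives $R(d,k)\ge(d-2)^2/((d-1)\mu_k)$. □

One might expect a single gap to give at most a polynomial gain in the mixing time as well. This is false. Our example controls mixing through the time to hit a set carrying almost all the stationary mass, a device used by Ding and Peres [3] and Hermon and Peres [4] to study the sensitivity of mixing times.

**Theorem 3.**

(a) *For any widening of any number of gaps, $t_{\rm MIX}\le t'_{\rm MIX}\,2^{\,t'_{\rm MIX}+2}$.*

(b) *For every integer $\ell\ge1$, there are a landscape, on a graph whose degree depends on $\ell$, and a widening of a single gap such that*

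$$t_{\rm MIX}>2^{\ell-1},\qquad t'_{\rm MIX}\le40\ell+100.$$

**Proof.** (a) Off the diagonal we have $P\ge P'$, and on the diagonal $P\ge1/2$. Thus $P\ge P'/2$ entrywise. Put $t=t'_{\rm MIX}$. Any two rows of $P'^t$ have common mass at least $1/2$, so any two rows of $P^t$ have common mass at least $2^{-t-1}$. After $2^{t+2}$ blocks of $t$ steps, the distance to stationarity is at most $e^{-2}<1/4$.

(b) We first define an acyclic directed graph. Its nodes are the pairs $(i,j)$ with $1\le i\le2^\ell$ and $0\le j<\ell$, the *reset nodes* $\langle i\rangle$ with $1\le i\le2^\ell$, and a sink $*$. Its arrows are

$$(i,j)\to(i,j+1),\qquad(i,j)\to\langle i\rangle,\qquad\langle i\rangle\to(i+1,0),$$

where $(i,\ell)$ and $(2^\ell+1,0)$ both mean $*$. Number the nodes $1,\dots,n_0$ so that arrows increase the number, with the sink last.

Let $K\ge n_0$ be a large integer, and put $B=K^{n_0}$. Replace node $a$ by a class $C_a$ of $BK^a$ vertices. For each arrow $a\to b$, join $C_a$ to $C_b$ by $K^b$ disjoint complete bipartite graphs, each with $BK^{a-b}$ vertices in $C_a$ and $B$ vertices in $C_b$. Every vertex of $C_a$ then has $B$ neighbours in $C_b$, while every vertex of $C_b$ has at most $B/K$ neighbours in $C_a$.

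The sink class $C_*$ has $B^2$ vertices. Arrange them in a $B\times B$ array, and join any two in the same row or column. The resulting graph is connected and has maximum degree at most $d=4B$.

Give every vertex the value $1$. Let $L_1$ be the union of the reset classes, let $L_0$ be the rest, and put $s_1=K$. We keep $\ell$ fixed and let $K\to\infty$. Both $\pi$ and $\pi'$ then approach the uniform distribution on $C_*$ in total variation.

Under $P$, each arrow out of the current class is followed with probability $1/8$ per step. A move against an arrow has probability at most $n_0/(8K)$. Under $P'$ the same is true, except that an arrow into a reset class is followed with probability only $1/(8K)$. Over a fixed number of steps, we may ignore all these moves of probability $O(1/K)$, at a total variation cost of $o(1)$.

Start $P$ in the class $(1,0)$. An attempt starting at $(i,0)$ reaches the sink without a reset with probability $2^{-\ell}$. In $2^{\ell-1}$ steps the chain makes at most $2^{\ell-1}$ attempts, and it cannot reach the last reset node. It is therefore in $C_*$ with probability at most $1/2+o(1)$. For large $K$ this proves $t_{\rm MIX}>2^{\ell-1}$.

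Under $P'$, the chain reaches $C_*$ from any starting vertex after following at most $\ell+1$ arrows, each of which takes $8$ steps on average. Within $C_*$, a step can be realized as follows: with probability $1/8$ resample the row uniformly, with probability $1/8$ resample the column uniformly, and otherwise do nothing. Both coordinates have been resampled after $12$ steps on average, and from then on the position is uniform on $C_*$.

The total expected time is at most $8\ell+20$. By Markov's inequality, the distance from $\pi'$ after $5(8\ell+20)$ steps is at most $1/5+o(1)$. This is below $1/4$ for large $K$. □

## 4. Discussion

The example in Theorem 3 needs an extremely small $\pi_{\min}$, which does not arise in the usual lattice models. For a chain of $N$ beads with polynomially bounded energies at a fixed temperature, $\log(1/\pi_{\min})$ is bounded by a polynomial in $N$. Combining Theorem 1 with (3) and (4) gives the following statement about both the mixing time and the folding time, the latter being the kind of first passage time measured in [12].

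**Corollary 1.** *Consider a family of landscapes with $\log(1/\pi_{\min})\le N^{O(1)}$ and mixing time at least $e^{cN}$, where $c>0$ is fixed. If widening $m$ gaps reduces the mixing time to at most $N^a$, where $a>0$ is fixed, then*

$$m\ge\Bigl(\frac ca-o(1)\Bigr)\frac N{\log N}.$$

*The same holds with the folding time in place of the mixing time.*

**Proof.** By (3), $\tau\ge e^{cN}/N^{O(1)}$ and $\tau'=O(N^a)$. Take logarithms in $\tau\le\max\{4,\tau'\}^{m+1}$. For the folding time, use (4) and $\tau_Z$. □

The order $N/\log N$ is attained in the simplest model of the paradox. In the *golf-course landscape*, $G$ is the cube $\{0,1\}^N$, $d=N$, the origin is the unique ground state, and all other vertices have equal energy.

**Proposition 2.** *Let $F_m$ be the infimum of the folding time over all widenings of at most $m$ gaps of the golf-course landscape, with ties ordered freely. Then*

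$$\tfrac12\,2^{N/(m+1)}\le F_m\le2N^3\,2^{N/(m+1)}.$$

**Proof.** Testing with the indicator of the complement of the origin gives $\tau_Z\ge2(2^N-1)\ge2^N$. Any widening has $F'\ge2$ by laziness. By (4) and (7),

$$2^N\le F'(2+F'/2)^m\le(2F')^{m+1}.$$

For the upper bound, put $B=2^{N/(m+1)}$ and $M_j=\max_{i\le j}\binom Ni$. Place the vertices of Hamming weight $j$ in layer $\lfloor\log_BM_j\rfloor\in\{0,\dots,m\}$, discarding empty layers. Let all widening factors tend to infinity. In the limit, the Hamming weight is a birth-and-death chain that never moves to a later layer. Its expected time to pass from $j$ to $j-1$ is

$$\frac{2N}j\sum_i\binom Ni\Big/\binom Nj,$$

where the sum is over weights $i\ge j$ in the layer of $j$. Each ratio is at most $B$: for $j\le N/2$ by the choice of layers, and for $j>N/2$ because the binomial coefficients decrease. Summing over $j$ gives at most $2N^3B$. Expected hitting times converge to those of the limiting chain, which proves the bound. □

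The bias of Zwanzig, Szabo and Bagchi [14] opens a gap between every two consecutive Hamming spheres. Proposition 2 shows that $\Theta(N/\log N)$ gaps suffice for polynomial folding time, and that no placement of $o(N/\log N)$ gaps does, however wide they are.

These conclusions concern changes that preserve the order of the energies. Changing the contact potentials of a lattice protein can reorder its conformations, and our results do not cover that operation.

## 5. Concluding remarks

We have shown that the gain in relaxation time from widening energy gaps is limited by their number and, for a single gap, by the number of states below it. The result of [11] is the extreme case in which no gain is possible.

Theorem 1 uses only reversibility and (1). It therefore applies to any finite irreducible reversible proposal chain $P$ with stationary distribution $\pi$, followed by a Metropolis correction to a target proportional to $w\pi$, where $w$ is positive and takes $m+1$ values. In that setting $\rho\le1$, $\tau$ is read as $1/\lambda_2$, and (6)–(8) hold unchanged. Theorem 1 also applies to cooling, which widens every nonzero gap. For a landscape with $m+1$ distinct energies, the relaxation time $\tau'$ at any lower temperature satisfies $\tau\le\max\{4,\tau'\}^{m+1}$.

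Two questions remain. The first is to find the sharp analogue of Theorem 2 when several gaps among the $k$ lowest states are widened together. The second is to determine how much one gap can reduce the total variation mixing time on graphs of bounded degree, since our exponential example uses very large degrees.
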